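# On Approximate Solutions of Semialgebraic Infinite Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu and Wang bounded the distance $d(x)$ from $x\in R^n$ to the solution set of an infinite system of linear inequalities by a multiple of the biggest violation $H(x)$. They assumed strict feasibility and a condition at infinity. For consistent systems whose coefficient vectors form a bounded semialgebraic set, we drop both assumptions and prove
$$d(x)\le\tau(1+\|x\|)^{1-\alpha}H(x)^\alpha\qquad\text{for all }x\in R^n,$$
with an explicit exponent $\alpha$. If the set is described by polynomials of degree at most $k$, the best exponent valid for all such systems has exact order $k^{-n^2}$ for fixed $n$. If the coefficients are polynomials on bounded semialgebraic index sets in $R^m$, with all degrees at most $k$, the exact order is $k^{-mn}$ for fixed $m$ and $n$. For bounded solution sets we also find the exact order in each codimension.

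## 1. INTRODUCTION

We write $a^+=\max\{a,0\}$, applied to vectors coordinatewise, and we denote the Euclidean and maximum norms by $\|\cdot\|$ and $\|\cdot\|_\infty$. For a finite system
$$Ax\le b \tag{I}$$
that has a solution, Hoffman (1952) showed that the distance from $x$ to the solution set is at most a constant times $\|(Ax-b)^+\|_\infty$. Now let $C\subset R^{n+1}$ be nonempty and bounded, and suppose that the system
$$ax\le b\qquad\text{for all }(a,b)^T\in C \tag{II}$$
has a nonempty solution set $S$. Put $d(x)=\operatorname{dist}(x,S)$ and $H(x)=\sup_C\,(ax-b)^+$. Hu and Wang (1989) obtained the following extension.

**THEOREM (Hu and Wang).** *Assume that $S$ is bounded and $\inf_C b>0$, or that $\inf_C av>0$ for some vector $v$. Then $d\le\tau H$ on $R^n$ for some constant $\tau$.*

Linear bounds of this kind are now well understood. Gugat (2000) characterized their existence, and formulas for the best constant appear in Azé and Corvellec (2002) and Camacho, Cánovas, and Parra (2022). The examples of Hu and Wang show that a linear bound can fail without their hypotheses. Even a local bound $d\le\tau H^\alpha$ can fail for every $\alpha>0$ when $C$ is not semialgebraic [Li, Mordukhovich, Nghia, and Pham (2018, Example 1.1)]. We therefore ask which bound holds for every semialgebraic $C$.

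The closest earlier result is that of Li et al. (2018). They prove local Hölder bounds for infinite polynomial systems, not necessarily linear in $x$, under a Mangasarian–Fromovitz condition on the index constraints. Their exponent comes from the estimate of D'Acunto and Kurdyka (2005), applied to a Lagrangian containing $n+1$ copies of the index and its multipliers. For an index set in $R^m$ defined by $q$ constraints, the resulting $1/\alpha$ grows at least like the $(m+q)(n+1)$th power of the degree. The general error bound of Basu and Mohammad-Nezhad (2024), applied after eliminating the index, gives a power $O(mn^2)$. Better exponents are known for other classes, notably linear matrix inequalities [Sturm (2000); see also Nishijima, Li, and Lourenço (2026)] and finite convex polynomial systems [Yi, Li, and Pong (2026)].

We show that for linear systems the correct power of the degree is $mn$. When $C$ is described directly by polynomial inequalities, the correct power is $n^2$. Our bound is global and needs no constraint qualification on the system or on the index set. Its exponent does not depend on the number of polynomials describing that set.

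Theorem 1 gives an exponent depending on the codimension of $S$, and it contains the theorem of Hu and Wang. Theorem 2 is the global bound for arbitrary $S$. Theorem 3 shows that the exponents have optimal order.

## 2. NOTATION AND PRELIMINARIES

A semialgebraic set has *degree at most $k$* if it is a finite Boolean combination of sets $\{g\ge0\}$, where each $g$ is a polynomial of degree at most $k$.

Let $m,k,l$ be positive integers. A set has *type $(m,k,l)$* if it is a finite union of images $F(T)$, where each $T\subset R^m$ is bounded and semialgebraic of degree at most $k$, and each $F$ is a polynomial map of degree at most $l$. Adding finitely many points preserves the type. A bounded semialgebraic subset of $R^{n+1}$ of degree at most $k$ has type $(n+1,k,1)$. Put
$$\kappa=\max\{k,l\},\qquad B=l\kappa^{m-1},\qquad E=2^{9m}B.$$

Let $S_\infty=\{v:av\le0\text{ for all }(a,b)^T\in C\}$ be the recession cone of $S$, and let $r=n-\dim S$.

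The notation $X\lesssim Y$ means $X\le\tau Y$, with $\tau$ depending only on the fixed data. The estimate we seek is
$$d(x)\le\tau(1+\|x\|)^{1-\alpha}H(x)^\alpha\qquad\text{for all }x\in R^n. \tag{1}$$

Besides the Tarski–Seidenberg theorem and Sard's theorem, we use two standard facts.

**(F1)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of small $\lambda>0$ is given near $0$ by a convergent Laurent series in a root of $\lambda$, with finitely many negative powers. In particular, if it is positive, it exceeds some power of $\lambda$ near $0$. [See Bochnak, Coste, and Roy (1998) and van den Dries (1998).]

**(F2)** A linear section of a pure-dimensional complex projective variety of degree $D$ has at most $D$ irreducible components. A hypersurface of bidegree $(e_0,0)$ in $\mathbb P^m\times\mathbb P^p$, embedded by the forms of bidegree $(e,2)$, has degree $e_0e^{m-1}2^p\binom{m-1+p}{p}$. [See Fulton (1998, Chapters 8 and 12).]

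The first lemma carries most of the work. It bounds the growth of the violation when every inequality is rescaled to have norm one. The loss does not depend on the number of unknowns. We control a Puiseux exponent through its denominator, a device used by Gwoździewicz (1999) and D'Acunto and Kurdyka (2005) for the gradient inequality. Here it is applied to the angle between a radius vector and a tangent space.

**LEMMA 1.** *Let $T\subset R^m$ be bounded and semialgebraic of degree at most $k$, and let $G:R^m\to R^N$ be a polynomial map of degree at most $l$. There is a constant $\tau$ with the following property. If $\|z\|\le1$, $\epsilon\ge0$, and $G(t)\cdot z\ge-\epsilon$ for all $t\in T$, then*
$$G(t)\cdot z\ge-\tau\epsilon^{1/E}\|G(t)\|\qquad\text{for all }t\in T.$$

*Proof.* Splitting $T$ into finitely many parts, we may assume that
$$T=\{t:g_i(t)\ge0\ (i\in I_0),\ \ g_i(t)>0\ (i\in I_1)\}\ne\emptyset.$$
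We include among the weak inequalities a redundant one of the form $R_0^2-\|t\|^2\ge0$. We may also assume $G\not\equiv0$.

Replace $G$ by $(G,t_1G,\dots,t_mG)$ and $z$ by $(z,0,\dots,0)$. This leaves $G\cdot z$ unchanged and multiplies $\|G\|$ by a factor bounded on $T$. The new $G$ has degree at most $2l$, and its derivative $DG(t)$ is injective wherever $G(t)\neq0$. Put
$$w=\|G\|^2,\qquad\theta=1/(E-1).$$

*Step 1: a regular substitute for $T$.* For $\eta>0$ let
$$\phi_1(\eta)=\inf_{t\in T}\ \sup_{t'\in T,\ \|t'-t\|\le\eta}\ \min\big(\{1\}\cup\{g_i(t'):i\in I_1\}\big).$$
This function is positive, because $T$ contains a finite $\eta$-net. By (F1), there is an integer $L\ge2$ with $\phi_1(\eta)>\eta^{L-1}$ for small $\eta$.

Let $\phi_0(\eta)$ be the smaller of $1$ and the infimum of $\max_{i\in I_0}(-g_i)$ over the closed set
$$\{t:\operatorname{dist}(t,T)\ge\eta,\ \ g_i(t)\ge\eta^L\ (i\in I_1)\}.$$
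The function being minimized is coercive, and it is positive on this set. Thus $\phi_0>0$, and there is an integer $L'\ge1$ with $\phi_0(\eta)>2\eta^{L'}$ for small $\eta$.

For $i\in I_0$ take $L_i=L'$ and $c_i\in(1,2)$. For $i\in I_1$ take $L_i=L$ and $c_i\in(-2,-1)$. Define
$$f_i=g_i+c_iw^{L_i},\qquad X=\{t:w(t)>0,\ f_i(t)\ge0\text{ for all }i\}.$$
By Sard's theorem we can choose the $c_i$ so that, for every set $I$ of indices, $(c_i)_{i\in I}$ is a regular value of $(-g_i/w^{L_i})_{i\in I}$ on $\{w>0\}$. The gradients of the active $f_i$ are then linearly independent at every point of $X$. The set $X\cap\{w\le1\}$ is bounded.

Whenever $\eta=w(t)$ is positive and sufficiently small, we have:

(a) If $t\in T$, there is $t'\in X$ with $\|t'-t\|\le\eta$ and $w(t')\le2\eta$.

(b) If $t\in X$, then $\operatorname{dist}(t,T)<\eta$.

For (a), choose $t'\in T$ within $\eta$ of $t$ with $g_i(t')\ge\eta^{L-1}$ for $i\in I_1$. Since $\|G(t')\|=\sqrt\eta+O(\eta)$, we have $\eta/2\le w(t')\le2\eta$. Since $2(2\eta)^L\le\eta^{L-1}$ for small $\eta$, it follows that $t'\in X$. Assertion (b) follows from $\phi_0(\eta)>2\eta^{L'}$.

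*Step 2: almost radial directions.* We claim that there is $\tau_1>0$ such that, for every $t\in X$ with $w(t)$ sufficiently small, some $u\in R^m$ satisfies
$$\nabla f_i(t)\cdot u=0\ \text{ for all active }i,\qquad\|G(t)-DG(t)u\|\le\tau_1\|G(t)\|^{1+\theta}. \tag{2}$$

Fix a set $I$ of indices. For small $\lambda>0$, consider the compact set
$$X_I(\lambda)=\{t\in X:w(t)=\lambda,\ f_i(t)=0\ (i\in I)\}$$
and the function
$$\varphi(t)=\min\{\|G(t)-DG(t)u\|^2:\nabla f_i(t)\cdot u=0\ (i\in I)\}.$$
It is continuous on $X_I(\lambda)$, since $DG$ is injective and the gradients are independent. Let $\psi(\lambda)$ be its maximum there. As there are finitely many $I$, it suffices to prove $\psi(\lambda)\lesssim\lambda^{1+\theta}$.

There is nothing to prove if $X_I(\lambda)$ is empty for all small $\lambda$, or if $\psi$ vanishes near $0$. Otherwise (F1) gives
$$\psi(\lambda)=a\lambda^\omega(1+o(1)),\qquad a>0,\quad\omega\text{ rational},$$
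and a semialgebraic curve $t(\lambda)$ of maximizers. For small $\lambda$ its active set $J\supset I$ is constant. Differentiation along the curve gives
$$\nabla w\cdot\dot t=1,\qquad\nabla f_j\cdot\dot t=0\quad(j\in J). \tag{3}$$

The curve $y(\lambda)=G(t(\lambda))$ has norm $\lambda^{1/2}$, so its expansion starts with $\lambda^{1/2}$ times a unit vector. Hence $y-2\lambda\dot y=o(\lambda^{1/2})$. By (3), $u=2\lambda\dot t$ is admissible in the definition of $\varphi(t(\lambda))$. Thus $\psi(\lambda)=o(\lambda)$, which means $\omega>1$. It remains to show that the denominator of $\omega$ is at most $E-1$.

Put $v_i(t,\lambda)=\nabla g_i(t)+c_iL_i\lambda^{L_i-1}\nabla w(t)$. This equals $\nabla f_i(t)$ when $w(t)=\lambda$. Consider the polynomial
$$\begin{aligned}\Lambda_\lambda(t,u,\xi,\zeta)={}&\|G(t)-DG(t)u\|^2+\sum_{i\in I}\xi_i\,v_i(t,\lambda)\cdot u\\&+\zeta_0\big(w(t)-\lambda\big)+\sum_{j\in J}\zeta_j\big(g_j(t)+c_j\lambda^{L_j}\big).\end{aligned}$$
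Fix $\lambda$. For $t$ near $t(\lambda)$, the expression on the first line has a unique critical point in $(u,\xi)$, given by a nonsingular linear system. Its critical value $\tilde\varphi(t)$ is smooth and equals $\varphi(t)$ on $\{w=\lambda\}$. The gradient of $\tilde\varphi$ is the partial gradient of that expression in $t$, evaluated at the critical point.

The point $t(\lambda)$ locally maximizes $\tilde\varphi$ subject to $w=\lambda$ and $g_j=-c_j\lambda^{L_j}$ for $j\in J$. By (3) and Step 1, these constraints have independent gradients. So $|J|\le m-1$, and there are unique Lagrange multipliers $\zeta$. We obtain a critical point of $\Lambda_\lambda$ that depends semialgebraically on $\lambda$ and has critical value $\psi(\lambda)$.

We now count the complex critical values of the polynomial $\Lambda_\lambda$. It has degree at most $4\kappa$ in $t$, and degree at most $2$ in the remaining $p\le3m-1$ variables. Its critical points lie on the hypersurface $w=\lambda$, where $\deg w\le4l$. Under the embedding of $\mathbb P^m\times\mathbb P^p$ by forms of bidegree $(4\kappa,2)$, the critical set is the affine part of a linear section of this hypersurface. By (F2), it has at most
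$$4l\,(4\kappa)^{m-1}\,2^{3m-1}\,2^{4m-2}=E/8$$
irreducible components. A polynomial is constant on each irreducible component of its critical set. Hence $\Lambda_\lambda$ has at most $E/8\le E-1$ critical values.

Expand our critical point as a Laurent series in a root $\sigma$ of $\lambda$. The critical point equations become identities in $\sigma$, so they also hold for small complex $\sigma\ne0$. Let $q$ be the denominator of $\omega$ in lowest terms. The different choices of the root $\sigma$ give critical values $a\lambda^\omega(\chi+o(1))$ of $\Lambda_\lambda$, where $\chi$ runs through all $q$th roots of unity. These values are distinct for small $\lambda$, so $q\le E-1$. Therefore $\omega\ge1+1/q\ge1+\theta$, and (2) follows.

*Step 3: descent.* Choose $\rho_0\in(0,1)$ such that $\tau_1\rho_0^\theta\le\frac12$ and such that (a), (b), and (2) hold when $0<w\le\rho_0^2$. Define
$$\Theta(t)=\frac{G(t)\cdot z}{\|G(t)\|}-\frac{3\tau_1}{\theta}\|G(t)\|^\theta .$$
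Let $0<\rho\le\rho_0$, and let $t'\in X$ satisfy $\|G(t')\|\le\rho$. Let $t^*$ minimize $\Theta$ on the compact set
$$\{t\in X:\|G(t')\|\le\|G(t)\|\le\rho\}.$$

Take $u$ as in (2) at $t^*$. By the independence of the active gradients, some curve in $X$ leaves $t^*$ with velocity $u$. At $t^*$, the derivative of $\|G\|$ along this curve is at least $\|G\|/2$, and the derivative of $G/\|G\|$ has norm at most $\tau_1\|G\|^\theta$. So $\|G\|$ increases, while the derivative of $\Theta$ is at most $-\frac12\tau_1\|G\|^\theta<0$. This contradicts minimality unless $\|G(t^*)\|=\rho$.

By (b), $t^*$ lies within $\rho^2$ of $T$, so $-G(t^*)\cdot z\lesssim\epsilon+\rho^2$. Since $\Theta(t')\ge\Theta(t^*)$ and $\theta\le1$, we get
$$-\frac{G(t')\cdot z}{\|G(t')\|}\lesssim\frac\epsilon\rho+\rho^\theta. \tag{4}$$

Now let $t\in T$ with $0<\|G(t)\|\le\rho/2$, and take $t'$ from (a). The unit vectors in the directions of $G(t)$ and $G(t')$ differ by $O(\rho)$, so (4) holds with $t$ in place of $t'$. For $t\in T$ with $\|G(t)\|>\rho/2$, it follows directly from the hypothesis.

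For small $\epsilon>0$, take $\rho=\epsilon^{1/(1+\theta)}$ and note that $\theta/(1+\theta)=1/E$. The assertion is trivial for $\epsilon=0$ and for $\epsilon$ bounded away from $0$. ∎

The next lemma applies Lemma 1 along a decreasing chain of subspaces. This is a form of the facial reduction of Borwein and Wolkowicz (1981). Its use for error bounds is due to Sturm (2000); see also Lourenço (2021).

**LEMMA 2.** *Let $\Gamma\subset R^N$ be a nonempty set of type $(m,k,l)$, and put $h(z)=\sup_{\gamma\in\Gamma}(-\gamma\cdot z)^+$. Let $V$ be a subspace of dimension $p\ge1$, and let the cone $K_V=\{z\in V:h(z)=0\}$ have dimension $q$. Then, on every bounded subset of $V$,*
$$\operatorname{dist}(z,K_V)\lesssim h(z)^{1/E^\nu},\qquad\nu=\min\{p-1,\ p-q+1\}.$$

*Proof.* By homogeneity we may assume $\|z\|\le1$. Then $h(z)$ is bounded, so an estimate with one exponent implies the estimate with any smaller positive exponent.

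We use induction on $p$. If $p=1$, then $h$ is linear on each of the two rays of $V$, and the estimate holds with exponent $1$.

Let $p\ge2$, so that $\nu\ge1$. Let $\pi$ be the orthogonal projection onto $V$, and let $U$ be the closure of
$$\{\pi\gamma/\|\pi\gamma\|:\gamma\in\Gamma,\ \pi\gamma\ne0\}.$$
Then $K_V=\{z\in V:u\cdot z\ge0\text{ for all }u\in U\}$. Applying Lemma 1 to $\pi F$ for each piece $F(T)$ of $\Gamma$, we obtain
$$u\cdot z\ge-\tau h(z)^{1/E}\qquad\text{for all }u\in U. \tag{5}$$

If $0\notin\operatorname{conv}U$, separation gives $z^*\in V$ with $u\cdot z^*\ge1$ on $U$. Then $z+\tau h(z)^{1/E}z^*\in K_V$, and we are done.

Otherwise $\sum_j\lambda_ju_j=0$ for finitely many $u_j\in U$ and $\lambda_j>0$. The proper subspace $V'=\{z\in V:u_j\cdot z=0\text{ for all }j\}$ of $V$ then contains $K_V$. The same relation and (5) give $|u_j\cdot z|\lesssim h(z)^{1/E}$ for all $j$. So the projection $z'$ of $z$ onto $V'$ satisfies
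$$\|z-z'\|\lesssim h(z)^{1/E},\qquad h(z')\lesssim h(z)^{1/E}.$$
If $V'=\{0\}$, this proves the claim. If not, apply the induction hypothesis to $z'$. We have $K_{V'}=K_V$, and the integer attached to $V'$ is at most $\nu-1$. ∎

We now homogenize (II). Let $s(z)$ be the last coordinate of $z\in R^{n+1}$. For the rest of the paper, let
$$\Gamma=\{(-a,b)^T:(a,b)^T\in C\}\cup\{(0,1)^T\},$$
let $h$ be defined as in Lemma 2, and let $K=\{z:h(z)=0\}$. Thus $K$ is the union of $K_\infty=S_\infty\times\{0\}$ and the positive multiples of $S\times\{1\}$. Its dimension is $n+1-r$. Fix $\bar x\in S$ and put $\bar z=(\bar x,1)$.

**LEMMA 3.** *For $x\in R^n$ put $\rho=\|(x,1)\|$, $z=(x,1)/\rho$, and $\eta=\operatorname{dist}(z,K)$. Then $h(z)=H(x)/\rho$ and $d(x)\lesssim\rho^2\eta$. If for some $\beta\in(0,1]$*
$$\operatorname{dist}(y,K_\infty)\lesssim s(y)^\beta\qquad\text{for all }y\in K\text{ with }\|y\|\le1, \tag{6}$$
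*then $d(x)\lesssim\rho\eta^\beta$.*

*Proof.* The formula for $h(z)$ is immediate. The number $d(x)/\rho$ is the distance from $z$ to the slice $K\cap\{s=1/\rho\}$. Let $z'$ be the point of $K$ nearest to $z$. Since $K$ is a convex cone, $\|z'\|\le1$ and $\eta\le1$.

If $s(z')\le1/\rho$, then $z'+(1/\rho-s(z'))\bar z$ lies in the slice and within $O(\eta)$ of $z$. Both estimates follow.

Otherwise put $y=\big(1-\frac1{\rho s(z')}\big)z'$. Then $y\in K$, $s(y)\le\eta$, and $\|y\|\le\min\{1,\rho\eta\}$. For every $v\in K_\infty$, the point $z'-y+v$ lies in the slice and within $\eta+\|y-v\|$ of $z$. Taking $v=0$ gives the first estimate, and (6) gives the second. ∎

## 3. THE MAIN RESULTS

In the first theorem, the inequalities that can be satisfied with a uniform margin need no algebraic structure.

**THEOREM 1.** *Let $C=C_0\cup C_1$, where either part may be empty. Suppose that $C_1$ has type $(m,k,l)$, that $C_0$ is bounded, and that some $\bar x\in S$ satisfies $b-a\bar x\ge\delta>0$ for all $(a,b)^T\in C_0$. Put*
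$$\alpha=E^{-\min\{n,\,r+1\}},$$
*or $\alpha=1$ if $C_1$ is finite. Then:*

(i) *On every bounded subset of $R^n$ we have $d\lesssim H^\alpha$.*

(ii) *If $R_1=\sup_{x\in S}\operatorname{dist}(x,S_\infty)$ is finite, then* (1) *holds.*

(iii) *If $S$ is bounded, then $d\lesssim H+H^\alpha$ on $R^n$.*

*Proof.* Let $K_1\supset K$ be the cone obtained by homogenizing the inequalities in $C_1$ alone. Its dimension is at least $n+1-r$. Let $\|z\|\le1$. By Lemma 2 with $V=R^{n+1}$, or by Hoffman's theorem if $C_1$ is finite, there is $z_1\in K_1$ with $\|z-z_1\|\lesssim h(z)^\alpha$.

The point $z_1$ violates the homogenized inequalities from $C_0$ by at most $\tau h(z)^\alpha$, for some constant $\tau$. As in Robinson (1975), we correct it using the strictly feasible point: $z_1+\delta^{-1}\tau h(z)^\alpha\bar z$ lies in $K$. Therefore
$$\operatorname{dist}(z,K)\lesssim h(z)^\alpha\qquad\text{for }\|z\|\le1. \tag{7}$$
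The first estimate of Lemma 3 now gives (i).

If $R_1<\infty$, then $\operatorname{dist}(y,K_\infty)\le(R_1+1)s(y)$ for all $y\in K$. So (6) holds with $\beta=1$, and Lemma 3 gives $d(x)\lesssim\rho\,(H(x)/\rho)^\alpha$. This proves (ii).

If $S$ is bounded, then $1+\|x\|\lesssim1+d(x)$. Hence (1) gives $d\lesssim H^\alpha$ where $d\le1$, and $d\lesssim H$ where $d\ge1$. This proves (iii). ∎

The theorem of Hu and Wang follows from (ii) with $C_1=\emptyset$. Under their first hypothesis, take $\bar x=0$. Under their second, take $\bar x=x^0-v$ for any $x^0\in S$, and note that $S-\sigma v\subset S_\infty$ for large $\sigma$.

When all of $C$ is semialgebraic, no condition on $S$ other than consistency is needed. The proof uses Lemma 2 twice, once for $K$ and once for $K_\infty$. The second use takes place inside the span of $K$, so the two together cost only $n$ factors of $E$.

**THEOREM 2.** *Suppose that $C$ has type $(m,k,l)$ and that $S\ne\emptyset$. Then* (1) *holds with*
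$$\alpha=E^{-n}=\big(2^{9m}\,l\max\{k,l\}^{m-1}\big)^{-n}.$$

*Proof.* If $r=n$, then $S$ is a point and Theorem 1 applies. Let $r<n$. Taking $C_0=\emptyset$ in (7), we have
$$\operatorname{dist}(z,K)\lesssim h(z)^{1/E^{r+1}}\qquad\text{for }\|z\|\le1. \tag{8}$$

The subspace $W=\operatorname{span}K\cap\{s=0\}$ has dimension $n-r\ge1$, and $K\cap W=K_\infty$. Let $y\in K$ with $\|y\|\le1$. The point $y'=y-s(y)\bar z$ lies in a fixed bounded subset of $W$, and $h(y')\lesssim s(y)$. Lemma 2 with $V=W$ gives
$$\operatorname{dist}(y',K_\infty)\lesssim s(y)^\beta,\qquad\beta=E^{-(n-r-1)}.$$
Since $\|y-y'\|\lesssim s(y)\le1$, condition (6) holds with this $\beta$. Lemma 3 and (8) now yield
$$d(x)\lesssim\rho\,\big(H(x)/\rho\big)^{\beta/E^{r+1}}=\rho^{1-\alpha}H(x)^\alpha .$$
As $\rho\le1+\|x\|$, this proves (1). ∎

**COROLLARY.** *If $C\subset R^{n+1}$ is bounded and semialgebraic of degree at most $k$, and $S\neq\emptyset$, then* (1) *holds with $\alpha=2^{-9n(n+1)}k^{-n^2}$. If $S$ is also bounded, it holds with $\alpha=(2^{9(n+1)}k^n)^{-\min\{n,r+1\}}$.*

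*Proof.* Apply Theorems 2 and 1 with the type $(n+1,k,1)$. ∎

**REMARKS.** The power $1-\alpha$ in (1) cannot be lowered in general, even if a multiple of $H(x)$ is added on the right. Consider the following continuous version of the second example of Hu and Wang (1989):
$$x_3=0,\qquad tx_1+t^2x_2+x_3\ge0\quad(0\le t\le1).$$
Here $d$ and $H$ are positively homogeneous. A bound $d\lesssim H+(1+\|x\|)^\beta H^\alpha$ with $\beta<1-\alpha$ would therefore give $d\lesssim H$, on letting $x$ tend to infinity along rays. But at $(-\eta,1,0)$, with $\eta>0$ small, we have $d\ge\eta$ and $H=\eta^2/4$.

We have not optimized the factor $2^{9m}$, and for small degrees we claim no numerical improvement on the exponent of Li et al. (2018). The constants $\tau$ are not explicit.

We next show that the powers of the degrees cannot be improved.

**THEOREM 3.** *Let $0\le r\le n$ and $\nu=\min\{n,r+1\}$.*

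(i) *For all $m,k,l\ge1$ there is a compact set $C$ of type $(m,k,l)$ such that $S$ is a polytope of codimension $r$, and a bound $d\lesssim H^\alpha$ near $S$ forces $\alpha\le(4^{-m}B)^{-\nu}$.*

(ii) *For every $k\ge2$ there is a compact semialgebraic set $C\subset R^{n+1}$ of degree at most $k$ such that $S$ is a polytope of codimension $r$, and such a bound forces $\alpha\le(k-1)^{-n\nu}$.*

The two parts are proved by the following examples. They combine curves of iterated powers, as in Kollár (1999), with a chain of constraints of the kind used by Sturm (2000).

**EXAMPLE 1.** Since $C$ is bounded, we always have $H\lesssim d$. So no exponent greater than $1$ is possible when $S$ is a polytope, and any polytope of codimension $r$ proves (i) if $B\le4^m$. Assume $B>4^m$.

We first construct a compact set $T\subset R^m$ of degree at most $k$ and polynomials $P,Q$ of degree at most $l$. They will be nonnegative on $T$, have a common zero in $T$, and satisfy
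$$\inf_{t\in T,\ Q(t)>0}\frac{P(t)}{Q(t)}=0,\qquad\max_T\,(\eta Q-P)\le A\eta^\mu\quad\text{for small }\eta>0, \tag{9}$$
with constants $A>0$ and $\mu\ge4^{-m}B$.

If $m\ge2$ and $k>l$, put $j=k-1$ and define $T$ by
$$0\le t_1\le1,\qquad t_m\ge0,\qquad t_{i+1}=t_i^j\ \ (1\le i\le m-2),\qquad t_m^j=t_1t_{m-1}^j .$$
This is the curve given by $t_i=\sigma^{j^i}$ for $i<m$ and $t_m=\sigma t_{m-1}$, where $0\le\sigma\le1$. Take $Q=t_{m-1}^l$ and $P=t_mt_{m-1}^{l-1}$. With $\mu=lj^{m-1}+1\ge4^{-m}B$, we have $Q=\sigma^{\mu-1}$ and $P=\sigma^\mu$. So (9) holds with $A=1$.

In the remaining cases $B=l^m$, and hence $l\ge5$. Put $j=\lfloor(l-1)/2\rfloor\ge l/4$, and take
$$T=[0,1]^m,\qquad Q=t_m^{2j},\qquad P=t_1t_m^{2j}+\sum_{i<m}(t_{i+1}-t_i^j)^2 .$$
On the curve $t_{i+1}=t_i^j$ we have $P=t_1Q$, which gives the first part of (9). If $\eta Q>P$, then $t_1<\eta$ and $|t_{i+1}-t_i^j|\le\sqrt\eta\,t_m$ for all $i<m$. The $j$th power is $j$-Lipschitz on $[0,1]$, so $|t_m-t_1^{j^{m-1}}|\le t_m/2$ for small $\eta$. Thus $t_m\le2\eta^{j^{m-1}}$, and (9) holds with $A=4^j$ and $\mu=2j^m+1\ge4^{-m}B$.

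Now consider the system
$$\begin{aligned}Q(t)x_i-x_{i+1}&\le P(t)&&(t\in T,\ 1\le i<\nu),\\Q(t)x_\nu&\le P(t)&&(t\in T),\\|x_i|&\le1/(2n)&&(1\le i\le n),\end{aligned} \tag{10}$$
with the further inequality $x_1\ge0$ if $r=n$. Its coefficient set is compact and has type $(m,k,l)$.

The common zero of $P$ and $Q$ forces $x_2,\dots,x_\nu\ge0$. The first part of (9) forces $x_\nu\le0$, then $x_{\nu-1}\le0$, and so on. Hence $S$ is the part of the box where $x_1\le0$ and $x_2=\dots=x_\nu=0$, with $x_1=0$ if $r=n$. It is a polytope of codimension $r$.

For small $\eta>0$ put $x_1=\eta$, put $x_{i+1}=Ax_i^\mu$ for $i<\nu$, and let the other coordinates be zero. By (9), only the second line of (10) can be violated, and
$$d(x)\ge\eta,\qquad H(x)\le Ax_\nu^\mu\lesssim\eta^{\mu^\nu}.$$
Therefore $\alpha\le\mu^{-\nu}$. This proves Theorem 3(i).

**EXAMPLE 2.** For part (ii), the curve must be described using only the coefficients of the inequalities. Put $j=k-1$. Let $Z\subset R^{n+1}$ consist of the origin and the points $(Q,y_0,\dots,y_{n-1})$ satisfying
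$$0<y_0\le Q,\qquad y_{p+1}Q^{j-1}=y_p^j\ \ (0\le p\le n-2),\qquad Q^{j+1}=y_{n-1}^j .$$
This set has degree at most $k$. Setting $\sigma=y_0/Q$ shows that it is the compact curve
$$Q=\sigma^{j^n},\qquad y_p=\sigma^{j^p}Q,\qquad0\le\sigma\le1 .$$
Put $P=y_0$. Then $0\le y_p\le P$ for all $p$, and (9) holds on $Z$ with $\mu=j^n+1$.

Take the system (10) with $Z$ in place of $T$. For $1\le i\le\nu$, add to the left side of the $i$th family the term $\sum_{p=1}^{n-1}y_p\hat x_p$, where $\hat x$ is $x$ with its $i$th coordinate deleted. The coefficient set of each family is now obtained from $Z$ by a permutation of coordinates and a translation. So $C$ is compact and semialgebraic of degree at most $k$.

On the box, the added term has absolute value at most $P/2$. The new system therefore implies (10) with $3P/2$ in place of $P$, and it is implied by (10) with $P/2$ in place of $P$. Both of these have the solution set found in Example 1, so $S$ is unchanged.

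The pair $P/2,\,Q$ satisfies (9) with the same $\mu$ and a larger $A$. The points constructed in Example 1 for this pair satisfy $d(x)\ge\eta$ and $H(x)\lesssim\eta^{\mu^\nu}$ for the new system. Hence $\alpha\le\mu^{-\nu}\le(k-1)^{-n\nu}$. This proves Theorem 3(ii). ∎

Let $\alpha^*$ be the supremum of the exponents for which (1) holds for every consistent system of type $(m,k,l)$ in $n$ unknowns. Theorems 2 and 3 give
$$(4^{-m}B)^n\le1/\alpha^*\le(2^{9m}B)^n .$$
For $l=k$ and fixed $m,n$, the order of $\alpha^*$ is thus exactly $k^{-mn}$. For the class of bounded semialgebraic sets $C$ of degree at most $k$, the corresponding bounds are
$$(k-1)^{n^2}\le1/\alpha^*\le2^{9n(n+1)}k^{n^2}.$$

## 4. APPLICATIONS TO SEMIINFINITE LINEAR PROGRAMMING

Consider the program
$$\text{(SIL)}\qquad\text{minimize }c^Tx\quad\text{subject to}\quad ax\le b\ \text{ for all }(a,b)^T\in C,$$
where $C$ has type $(m,k,l)$ and the optimal value $v$ is finite. Suppose that an outer approximation method produces points $x^j$ with $H(x^j)\le\delta_j$ and $c^Tx^j\le v$. Hu and Wang (1989) used their theorem to obtain a stopping rule for such methods. Theorem 2 gives a corresponding estimate without strict feasibility. With $\alpha=E^{-n}$, comparison of $x^j$ with its nearest feasible point yields
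$$0\le v-c^Tx^j\le\|c\|\,d(x^j)\le\tau\|c\|(1+\|x^j\|)^{1-\alpha}\delta_j^\alpha .$$

We can also estimate the distance to the optimal set $S^*$, provided that it is nonempty. This set is the solution set of (II) together with the inequality $c^Tx\le v$. The enlarged system is never strictly feasible, so the theorem of Hu and Wang does not apply to it. It still has type $(m,k,l)$, however, and Theorem 2 gives
$$\operatorname{dist}(x,S^*)\le\tau(1+\|x\|)^{1-\alpha}\max\{H(x),\,c^Tx-v\}^\alpha\qquad\text{for all }x\in R^n .$$
If $S^*$ is also bounded, Theorem 1(iii) gives
$$\operatorname{dist}(x^j,S^*)\le\tau(\delta_j+\delta_j^\alpha),$$
with no prior bound on the iterates.
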